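\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\Dir{\mathcal{E}}
\def\Work{\mathcal{W}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ind{\mathbf{1}}
\def\Var{\operatorname{Var}}
\def\poi{\operatorname{Poiss}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\def\trho{\tilde\rho}

\title{Exact MCMC from a Black-Box Simulator:\\
Optimal Cost and Optimal Poisson Trees, up to Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle MCMC preserves the posterior of a hidden process exactly, although it uses the dynamics only through a simulator. We determine the least possible cost of such a method, separately for each model and up to universal constants. The model is any discrete time or piece-wise deterministic semi-Markov state-space model with atomless transition kernels. No mixing or boundedness is assumed. We allow all samplers which query the dynamics by independent draws and remain exact under small perturbations of the kernels. Cost is the stationary mean number of draws per step divided by the spectral gap.

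The optimal cost is of order $\Ex_\pi[\sum_k b_k+(\sum_k\sigma_k)^2]$, where $b_k$ and $\sigma_k$ are the supremum and the standard deviation of the density of the $k$th posterior transition with respect to the prior one. For the Poisson Tree Gibbs Sampler, the optimum over all choices of intensities is of the order of this quantity plus the posterior second moment of the number of transitions. It is attained by an explicit rule under which particles do not communicate before the final selection. Consequently, if the $\sigma_k$ are bounded away from zero, a perfectly parallel Poisson tree is optimal among all exact samplers, up to a factor depending only on that bound. The samplers attaining our bounds are tuned to the model, and the cost of tuning is not counted.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Particle Markov Chain Monte Carlo (PMCMC) \cite{ADH} owes its popularity to two properties. It targets the posterior of a state-space model exactly, and in its basic form it needs only to simulate the hidden dynamics. These properties are expensive. For a strongly mixing model with $m$ observations, the guarantees for the particle Gibbs sampler ask for order $m$ particles, hence order $m^2$ simulations per step \cite{ALV,LDM}. The perfect sampler of \cite{LDL} has the same order of cost. With unbounded likelihoods, particle Gibbs often fails to be geometrically ergodic \cite{ALV}. Ancestor sampling \cite{LJS} reduces the cost to $O(m\log m)$ under strong mixing \cite{KLSV}, but it evaluates transition densities. Each of these results concerns a particular algorithm. They do not say how much a given model costs for the best algorithm.

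C\k{a}ka{\l}a, Miasojedow and Niemiro \cite{CMN} introduced a large family of PMCMC methods, in which each particle has a Poisson number of children. Their Poisson Tree Gibbs Sampler (PTGS) covers discrete and continuous time, and is valid when the Poisson intensities depend arbitrarily on the history. They observed that efficiency hinges on these intensities. They also noted that intensities depending only on a particle's own ancestry would give a perfectly parallel algorithm. They set this option aside because of the difficulty of controlling the population, and proposed synchronised rules instead. Thus one would like to know which intensities are best, how much synchronisation gains, and whether some entirely different method can do better.

We answer these three questions up to universal constants, for every model with atomless kernels. Let $\rho_{k+1}$ be the density of the posterior transition from the $k$th state with respect to the prior transition. Let $b_k$ be its essential supremum, $\sigma_k$ its prior standard deviation, and $M$ the possibly random number of transitions. Put
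\[
 \Gamma=\Ex_\pi\Big[\sum_{k<M}b_k+\Big(\sum_{k<M}\sigma_k\Big)^2\Big].
\]
Call a sampler exact if it preserves the correct posterior whenever the simulator is sufficiently close to the nominal one. Its cost is the stationary mean number of simulator calls per step divided by its spectral gap. We prove the following.
\begin{itemize}
\item The least cost of an exact sampler lies between $\Gamma/36$ and $17\Gamma$ (Theorem~\ref{th:Main}). In particular, finite cost is possible if and only if $\Gamma<\infty$.
\item The least cost of PTGS is of order $\Gamma+\Ex_\pi M^2$, and an explicit perfectly parallel rule attains it (Theorem~\ref{th:Poisson}). For a tuned sampler, synchronisation can gain at most a universal factor.
\item If $\sigma_k\ge\sigma_*>0$, any exact sampler can be replaced by a perfectly parallel PTGS which, per unit of spectral gap, simulates no more in \textit{any region} of the path space, up to a factor depending only on $\sigma_*$ (Corollary~\ref{co:Complete}).
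\end{itemize}
The first term of $\Gamma$ is the cost of drawing the path by step-wise rejection when the model is known. The second is the price of staying exact when the simulator may differ slightly from that model. The lower bounds hold even if the designer knows the nominal model completely. The upper bounds use such knowledge, through the backward likelihood function, and we do not charge for acquiring it. Methods which evaluate the simulator's density, couple its draws \cite{DC} or reuse its random numbers \cite{DDP} are outside our framework.

The closest lower bounds in the literature concern other settings. Zhang, Cooper and De Sa \cite{ZCD} prove a worst-case bound for exact minibatch Metropolis--Hastings, which also has a linear and a quadratic term. Johndrow, Pillai and Smith \cite{JPS} bound the cost per unit of spectral gap for subsampling chains. Worst-case bounds for approximate sampling guided by a value function are given in \cite{Gol,ZL}. For perfect sampling in a single step, the need for $\sup\rho$ proposals is known from channel simulation \cite{GF}. Our basic inequality is of the sequential Cram\'er--Rao type \cite{Wol}, a tool applied to Bernoulli factories in \cite{Men}. The additional step here is to show that exactness under Markovian perturbations alone forces such an inequality for arbitrary path-dependent directions. Allocating effort in proportion to a local standard deviation is familiar from variance optimisation \cite{Ari,LW}, and backward functions are used as guides in twisted filters \cite{WL}.

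Section~\ref{sec:Models} defines the models and the class of samplers. Section~\ref{sec:Cost} identifies the optimal cost, and Section~\ref{sec:PTGS} treats Poisson trees. Consequences are collected in Section~\ref{sec:Variants}. The appendices contain two examples and the longer proofs.

\section{State-Space Models and Exact Samplers}\label{sec:Models}

Let $\X$ be a Polish space. The hidden chain starts from a fixed fictitious state $X_0=x_0$ and moves according to $X_{k+1}\sim P_k(X_k,\cdot)$. For each $k\ge1$ a measurable set of states is declared \textit{terminal}. The chain stops at the first index $M$ at which it is terminal, and we assume that $M<\infty$ almost surely. The likelihood of a path $x=x_{1:m}$ is $L(x)=\prod_{k=1}^m\ell_k(x_{k-1},x_k)$, with measurable $\ell_k\ge0$. The target is
\[
 \pi(\dd x)=\frac1z\prod_{k=1}^{m}P_{k-1}(x_{k-1},\dd x_k)\,\ell_k(x_{k-1},x_k),\qquad 0<z<\infty .
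\]
In a discrete time model $M=m$ is constant. In the continuous time models of \cite{CMN}, our $X_k$ is the $k$th point of the space-time skeleton, and it is terminal when its time coordinate exceeds the horizon.

Our only structural assumption, in force throughout, is
\begin{equation}\label{eq:Atomless}
 P_k(x,\{y\})=0\qquad\text{for all } k,x,y .
\end{equation}
In continuous time it holds whenever holding times have continuous distributions, even if the process takes finitely many values.

Let $\F_k=\sigma(X_{1:k\wedge M})$ and $\Ex_k=\Ex_\pi(\,\cdot\,|\F_k)$. The \textit{backward function} $h_k(x)$ equals $1$ if $x$ is terminal. Otherwise it is the prior expectation of $\Ind(M<\infty)\prod_{j=k+1}^M\ell_j$ given $X_k=x$. For non-terminal $x$ with $0<h_k(x)<\infty$ put
\begin{equation}\label{eq:Rho}
 \rho_{k+1}(x,y)=\frac{\ell_{k+1}(x,y)\,h_{k+1}(y)}{h_k(x)},
\end{equation}
with $0\cdot\infty=0$. Under $\pi$, almost surely no transition is made from any other state, and there we set $\rho_{k+1}=1$. Then $\rho_{k+1}(x,\cdot)$ is a probability density with respect to $P_k(x,\cdot)$. Under $\pi$ the path is Markov with kernels $\rho_{k+1}P_k$, and $L/z=\prod_{k\le M}\rho_k$ prior-almost surely. Define
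\[
 b_k(x)=\operatorname*{ess\,sup}_{y\sim P_k(x,\cdot)}\rho_{k+1}(x,y),\qquad
 \sigma_k(x)^2=\int(\rho_{k+1}(x,y)-1)^2P_k(x,\dd y).
\]
We take a finite version of $\rho_{k+1}$ which does not exceed $b_k$. Arguments are omitted when functions are evaluated along a path. Note that on $\{k<M\}$,
\begin{equation}\label{eq:Moments}
 \Ex_k\rho_{k+1}=1+\sigma_k^2\le b_k .
\end{equation}
Finally, let
\[
 B=\sum_{k<M}b_k,\qquad D=\sum_{k<M}\sigma_k,\qquad \Gamma=\Ex_\pi(B+D^2)\in[1,\infty].
\]

\subsection{Exact samplers}

A \textit{sampler} is a measurable procedure which receives a path $X$ and an independent random seed, makes $N$ calls to a simulator, and returns a path $X'$. A \textit{call} is a pair $(k,x)$, with $x=x_0$ if $k=0$, chosen on the basis of everything seen so far. The simulator implements a family of kernels $Q=(Q_k)$ and answers with a fresh draw from $Q_k(x,\cdot)$. The sampler has no other access to $Q$. All other computation is free, and the procedure may depend in any way on the nominal model $(P,\ell)$.

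For $0<\eta<1$, we say that $Q$ is an \textit{$\eta$-perturbation} of $P$ if
\[
 (1-\eta)P_k(x,\cdot)\le Q_k(x,\cdot)\le(1+\eta)P_k(x,\cdot)\quad\text{for all }k,x,
\]
and $Q_k=P_k$ for all but finitely many $k$. The kernels $Q_k$ may depend on $k$ even if the $P_k$ do not, and no smoothness is imposed on them. Write $\pi_Q$ and $z_Q$ for the posterior and its norming constant when $P$ is replaced by $Q$.

\begin{defn}
A sampler is \textit{exact} if there is $\eta>0$ such that the following holds for every $\eta$-perturbation $Q$. If $X\sim\pi_Q$ and the simulator implements $Q$, then $N<\infty$ almost surely and $X'\sim\pi_Q$.
\end{defn}

This is a weak requirement, since $\eta$ may be arbitrarily small and may depend on the model. Efficiency is measured only at $Q=P$, with $X\sim\pi$. Symbols $\Pr$ and $\Ex$ refer to this experiment. The \textit{work}, the Dirichlet form and the \textit{gap} are
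\[
 \Work=\Ex N,\qquad \Dir(f)=\tfrac12\Ex\big(f(X')-f(X)\big)^2,\qquad
 \gamma=\inf_f\frac{\Dir(f)}{\Var_\pi f},
\]
where $f$ ranges over bounded functions with positive variance. Thus $1-\gamma$ is the supremum of lag-one autocorrelations, and for a reversible sampler $\gamma$ is the usual right spectral gap. The \textit{cost} is $\Work/\gamma$, understood as $\infty$ if $\gamma=0$. Non-reversible chains and auxiliary variables are discussed in Section~\ref{sub:Aux}.

\section{The Optimal Cost of Exact Sampling}\label{sec:Cost}

\begin{thm}\label{th:Main}
Assume \eqref{eq:Atomless}.
\begin{enumerate}
\item[(a)] Every exact sampler has cost at least $\Gamma/36$.
\item[(b)] If $\Gamma<\infty$, algorithm RBS of Section~\ref{sub:RBS}, which uses the functions $\rho_k$, $b_k$ and $\sigma_k$, is exact and reversible. It has $\Work\le3\Gamma$, and $\Pr(X'\in\cdot\,|X=x)\ge\pi(\cdot)/(2e)$ for $\pi$-almost all $x$. Its cost is therefore at most $17\Gamma$.
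\end{enumerate}
\end{thm}

\subsection{An information inequality}

We first attach a genealogy to an arbitrary sampler. A \textit{point} is a pair $(k,x)$, and $k$ is its level. The input path supplies the edges $(k-1,X_{k-1})\to(k,X_k)$. A call $(k,x)$ with answer $y$ supplies the edge $(k,x)\to(k+1,y)$. By \eqref{eq:Atomless}, the end of each new edge almost surely differs from all points seen before. Hence the edges form a forest. A point is \textit{rooted} if it descends from $(0,x_0)$ or equals it. It then has a unique ancestral line $x_{1:k}$. The sampler is free to make calls at points which are not rooted.

Let $\nu_k(A)$ be the expected number of calls made at rooted points of level $k$ whose line belongs to $A\subset\X^k$. We call $\nu_k$ the \textit{effort measure}. Put $\pi_k(A)=\pi(M>k,X_{1:k}\in A)$. If $\Work<\infty$, let $r_k$ be the density of the absolutely continuous part of $\nu_k$ with respect to $\pi_k$. Then
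\begin{equation}\label{eq:Budget}
 \Ex_\pi\sum_{k<M}r_k\le\Work .
\end{equation}

A \textit{score} is a finite sequence of bounded measurable functions $s_k:\X^k\to\mathbb R$ such that $\int s_{k+1}(x_{1:k},y)P_k(x_k,\dd y)=0$. We extend it by zeros and put $S(x_{1:m})=\sum_{k\le m}s_k(x_{1:k})$. We write $P_ks_{k+1}^2$ for $\int s_{k+1}(x_{1:k},y)^2P_k(x_k,\dd y)$.

\begin{prop}\label{pr:Info}
For every exact sampler with $\Work<\infty$ and every score,
\begin{equation}\label{eq:Info}
 \Dir(S)\le2\,\Ex_\pi\sum_{k<M}r_k\,P_ks_{k+1}^2 .
\end{equation}
\end{prop}

The sum on the right is the Fisher information which the sampler collects, along posterior paths, about the change of $P_k$ to $(1+\delta s_{k+1})P_k$. This change destroys the Markov property, so the sampler is not required to be exact under it. To get around this, we hide a random sign in each small cell of the state space and let the signs be weakly inherited along edges. The resulting models are Markov, and on average they imitate the path-dependent change. The details are in Appendix~\ref{app:Proofs}, which also contains the proof of the next consequence of \eqref{eq:Info}.

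\begin{prop}\label{pr:Necessary}
For every exact sampler with $\Work<\infty$ and $\gamma>0$, we have $\pi$-almost surely
\begin{equation}\label{eq:Necessary}
 b_k\le\frac{4r_k}{\gamma}\quad(k<M),\qquad\qquad
 \Ex_j\sum_{j\le k<M}\frac{\sigma_k^2}{r_k}\le\frac8\gamma\quad(j\ge0).
\end{equation}
\end{prop}

The second inequality is a Carleson condition. The following lemma is the dual form of the classical martingale Carleson embedding theorem. We use it for both lower and upper bounds, and include its short proof.

\begin{lem}\label{le:Carleson}
Let $(a_k)$ and $(e_k)$ be nonnegative adapted sequences, with $\Ex_j\sum_{k\ge j}a_k\le c$ for all $j$. Then
$\Ex_\pi\big(\sum_k\sqrt{a_ke_k}\big)^2\le4c\,\Ex_\pi\sum_ke_k$.
\end{lem}

\begin{proof}
Let $t_k=\min(\sqrt{a_ke_k},n)\Ind(k\le n)$, with partial sums $T_k$ and total $T$. Summation by parts gives
\[
 \Ex_\pi\sum_ka_kT_k^2=\Ex_\pi\sum_j(T_j^2-T_{j-1}^2)\,\Ex_j\sum_{k\ge j}a_k\le c\,\Ex_\pi T^2 .
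\]
Since $T^2\le2\sum_kt_kT_k$, the Cauchy--Schwarz inequality yields
$\Ex_\pi T^2\le2(\Ex_\pi\sum_ke_k)^{1/2}(c\,\Ex_\pi T^2)^{1/2}$. As $T$ is bounded, $\Ex_\pi T^2\le4c\,\Ex_\pi\sum_ke_k$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Main}(a)]
We may assume $\Work<\infty$ and $\gamma>0$. By \eqref{eq:Budget} and \eqref{eq:Necessary}, $\Ex_\pi B\le4\Work/\gamma$. Lemma~\ref{le:Carleson} with $a_k=\Ind(k<M)\sigma_k^2/r_k$ and $e_k=\Ind(k<M)r_k$ gives $\Ex_\pi D^2\le32\Work/\gamma$.
\end{proof}

\subsection{A sampler which attains the bound}\label{sub:RBS}

A \textit{tilted draw} at $(k,x)$ is obtained by repeating the call $(k,x)$ until an answer $y$ is accepted, the acceptance probability being $\rho_{k+1}(x,y)/b_k(x)$. If $Q=P$, successive tilted draws produce a path with law $\pi$. For other $Q$ a correction is needed. We use Barker's rule \cite{Bar} with estimated weights, as in configurational-bias Monte Carlo \cite{SF} and the pseudo-marginal method \cite{AR}. The sample sizes depend on the whole path:
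\[
 n_k(x)=\max\big(1,\lceil\sigma_k(x_k)D(x)\rceil\big).
\]

\begin{center}
 One step of RBS (Rejection--Barker Sampler)
\end{center}
\hrule\smallskip
\begin{algorithmic}
\STATE Input $x$
\STATE Build a new path $y$ from $x_0$ by successive tilted draws
\FORALL{$k<M(y)$}
\STATE Make $n_k(y)$ calls at $(k,y_k)$; let $\hat g_k$ be the mean of $\rho_{k+1}(y_k,\cdot)$ over the answers
\ENDFOR
\FORALL{$k<M(x)$}
\STATE Make one tilted draw and $n_k(x)-1$ calls at $(k,x_k)$
\STATE Let $g^*_k$ be the mean of $\rho_{k+1}(x_k,\cdot)$ over these $n_k(x)$ states
\ENDFOR
\STATE $\hat w(y):=\prod_k\hat g_k$;\quad $w^*(x):=\prod_kg_k^*$
\STATE Output $y$ with probability $\hat w(y)/(\hat w(y)+w^*(x))$, otherwise $x$
\end{algorithmic}
\smallskip\hrule

\begin{proof}[Proof of Theorem~\ref{th:Main}(b)]
Let $Q$ be an $\eta$-perturbation. Put $g_k(x)=\int\rho_{k+1}(x,y)Q_k(x,\dd y)\in[1-\eta,1+\eta]$. A tilted draw has law $\rho_{k+1}Q_k/g_k$. Hence the law $\beta$ of the proposed path has a density with respect to $\pi$ which is bounded above and away from zero. In particular $M$, $B$ and $D$ are finite on both paths, and the algorithm stops. Moreover $\pi_Q(\dd x)\propto w(x)\beta(\dd x)$, where $w(x)=\prod_{k<M}g_k(x_k)$.

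The estimator $\hat w(x)$ has mean $w(x)$. An average of i.i.d.\ variables is size-biased by size-biasing one of them, and a product of independent variables by size-biasing each. So $w^*(x)$ has the size-biased law of $\hat w(x)$. The stationary measure of accepted moves is therefore proportional to
\[
 \beta(\dd x)\beta(\dd y)\;\Ex_Q\frac{\hat w(x)\hat w(y)}{\hat w(x)+\hat w(y)},
\]
with independent estimators and $0/0=0$. This is symmetric, which proves reversibility and exactness.

Now let $Q=P$, so that $\beta=\pi$ and $w=1$. By \eqref{eq:Moments},
\[
 \Ex w^*(x)=\prod_{k<M}\Big(1+\frac{\sigma_k^2}{n_k}\Big)\le e,
\]
because $\sigma_k^2/n_k\le\sigma_k/D$ when $D>0$. By size-biasing and Jensen's inequality, the acceptance probability given $x$ and $y$ is $\Ex[1/(w^*(x)+w^*(y))]\ge1/(2e)$. This gives the minorisation and $\gamma\ge1/(2e)$.

A tilted draw takes $b_k$ calls on average, $\sum_k(n_k-1)\le D^2$, and $M\le B$. The three stages thus take on average at most $\Ex_\pi B$, $\Ex_\pi(M+D^2)$ and $\Ex_\pi(B+D^2)$ calls. Hence $\Work\le3\Gamma$, and $6e<17$.
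\end{proof}

\section{The Optimal Poisson Tree Gibbs Sampler}\label{sec:PTGS}

We recall PTGS of \cite{CMN}, without ancestor sampling. A \textit{rule} assigns a finite mean number of children $\mu_i\ge0$ to each non-terminal node $i$. In \cite{CMN} this mean is written as $\Lambda_iW_i$. Both $\mu_i$ and the order in which nodes are processed may depend on the tree built so far, but not on which of its lines is the input path. We require $\mu_i>0$ almost surely along the input path.

\begin{center}
 One step of PTGS with a given rule
\end{center}
\hrule\smallskip
\begin{algorithmic}
\STATE Input $x$; start from the tree consisting of the root $x_0$
\WHILE{some non-terminal node is unprocessed}
\STATE Take the next such node $i$, with level $k$ and state $y$; compute $\mu_i$
\STATE Give $i$ a $\poi(\mu_i)$ number of children, drawn by calls $(k,y)$ \COMMENT{free children}
\STATE If $i$ lies on the input path, add the child $x_{k+1}$ \COMMENT{forced child}
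\ENDWHILE
\STATE Give each terminal node the weight $L(\text{its line})/\prod\mu_i$ \COMMENT{product over its proper ancestors}
\STATE Output the line of a terminal node selected proportionally to these weights
\end{algorithmic}
\smallskip\hrule\medskip

The extended target identity of \cite[Section 3.1]{CMN} says the following. Let $\psi$ be the law of the tree grown without forced children. Suppose that the input has the posterior law, and mark its last node. On finite marked trees, the resulting law is $\psi$ times the weight of the marked node, divided by $z$. Indeed, by the Mecke formula \cite[Theorem 4.1]{LP}, adding a marked child to a $\poi(\mu_i)$ family is the same as marking one of its members and weighting by $1/\mu_i$. So the last line of PTGS redraws the mark from its conditional law. If the tree is almost surely finite, PTGS is thus a two-stage Gibbs sampler. It is reversible with nonnegative spectrum, and converges in $L^2(\pi)$ at rate $1-\gamma$.

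Every PTGS with finite work is exact. The identity above holds for any perturbation $Q$, so we only have to transfer finiteness of the tree and positivity along the input path. Each node has finitely many children, so only finitely many calls are made at the perturbed levels. On the event that there are at most $J$ of them, the law of the run under $Q$ has a bounded density with respect to its nominal law. The two laws are therefore absolutely continuous in the required direction.

A rule is \textit{ancestral} if $\mu_i=\mu_k(x_{1:k})$ depends only on the line of $i$. Distinct subtrees then evolve independently until the final selection.

\begin{thm}\label{th:Poisson}
Assume \eqref{eq:Atomless} and put $\Gamma_+=\Gamma+\Ex_\pi M^2$.
\begin{enumerate}
\item[(a)] For every rule, synchronised or not, PTGS has cost at least $\Gamma_+/72$.
\item[(b)] If $\Gamma_+<\infty$, there is an ancestral rule, depending on the model, with $\Work\le8\Gamma_+$ and $\gamma\ge1/24$.
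\end{enumerate}
\end{thm}

The rule in (b) does not need the backward function exactly. A \textit{guide of accuracy $\kappa$} is a sequence $\tilde h_k=h_k/\theta_k$ with measurable $\theta_k:\X\to[1,\kappa]$. Put
\[
 \trho_{k+1}=\rho_{k+1}\,\theta_k/\theta_{k+1},
\]
which is \eqref{eq:Rho} with $\tilde h$ in place of $h$. Choose measurable functions $\lambda_k(x_{1:k})\in(0,\infty)$, to be thought of as desired population sizes. Our rule is
\begin{equation}\label{eq:Rule}
 \mu_0=\lambda_0,\qquad\qquad \mu_k=\frac{\lambda_k\,\trho_k}{\lambda_{k-1}+\trho_k}\quad(k\ge1).
\end{equation}
The term $\trho_k$ in the denominator makes the tree slightly subcritical. This offsets the particles which keep arriving from the input path.

\begin{prop}\label{pr:Rule}
Suppose that the guide has accuracy $\kappa$, that $\Ex_\pi\sum_{k<M}\lambda_k<\infty$, and that $\pi$-almost surely
\begin{equation}\label{eq:Sufficient}
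 \trho_{k+1}\le\lambda_k\quad(k<M),\qquad\qquad
 \Ex_j\sum_{j\le k<M}\frac{\trho_{k+1}}{\lambda_k}\le\frac12\quad(j\ge0).
\end{equation}
Then PTGS with the rule \eqref{eq:Rule} has $\gamma\ge1/(24\kappa)$ and effort measures $\nu_k\le\kappa\lambda_k\pi_k$. In particular $\Work\le\kappa\,\Ex_\pi\sum_{k<M}\lambda_k$.
\end{prop}

The proof is in Appendix~\ref{app:Proofs}. It does not go through a minorisation condition. Moves which branch off the input path at all levels are combined by means of Lemma~\ref{le:Carleson}.

\begin{proof}[Proof of Theorem~\ref{th:Poisson}]
(a) Assume that the work is finite. Enlarge each state by an independent fair bit $c_k$, and multiply $\ell_k$ by $2c_k$. The new posterior is $\pi$ with all bits equal to one. The new density is $2c_{k+1}\rho_{k+1}$, so the new coefficients are $b'_k=2b_k$ and $\sigma_k'^2=1+2\sigma_k^2$. By the triangle inequality in the plane, $(\sum_{k<M}\sigma_k')^2\ge M^2+D^2$. Hence $\Gamma'\ge\Gamma_+$.

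In the enlarged model use the following rule. Nodes with bit zero have no children and are ignored. Every other non-terminal node gets the mean $2\mu_i$, where $\mu_i$ is computed by the original rule from the remaining tree. By Poisson thinning, this remaining tree is a copy of the original one, with the same selection weights. The new PTGS thus has gap $\gamma$ and work $2\Work$. It is exact, and Theorem~\ref{th:Main}(a) gives $2\Work/\gamma\ge\Gamma_+/36$.

(b) Let $\tau_k=(1+\sigma_k^2)^{1/2}$, $H=\sum_{k<M}\tau_k\le M+D$ and $H_k^*=\max_{j\le k}\Ex_jH$. Given a guide of accuracy $\kappa$, take
\begin{equation}\label{eq:Lambda}
 \lambda_k=\kappa\,(b_k+2\tau_kH_k^*),
\end{equation}
replaced by $1$ on the null set where it is infinite. Since $\trho_{k+1}\le\kappa\rho_{k+1}$, the first part of \eqref{eq:Sufficient} holds. By \eqref{eq:Moments},
\[
 \Ex_j\sum_{j\le k<M}\frac{\trho_{k+1}}{\lambda_k}\le\Ex_j\sum_{j\le k<M}\frac{\tau_k}{2H_k^*}\le\frac{\Ex_jH}{2H_j^*}\le\frac12 .
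\]
The Cauchy--Schwarz and Doob inequalities give $\Ex_\pi(H\sup_kH_k^*)\le2\Ex_\pi H^2$. Therefore
\[
 \Ex_\pi\sum_{k<M}\lambda_k\le\kappa\,\Ex_\pi(B+4H^2)\le8\kappa\Gamma_+ .
\]
By Proposition~\ref{pr:Rule}, $\Work\le8\kappa^2\Gamma_+$ and $\gamma\ge1/(24\kappa)$. Take $\tilde h=h$ and $\kappa=1$.
\end{proof}

For the exact guide, the necessary conditions \eqref{eq:Necessary} imply the sufficient conditions \eqref{eq:Sufficient}, up to constants and the replacement of $\sigma_k^2$ by $1+\sigma_k^2$. The extra unit is the variance of Poisson resampling itself. When it is immaterial, Poisson trees can imitate any exact sampler locally.

\begin{cor}\label{co:Complete}
Assume \eqref{eq:Atomless}, and that $\sigma_k\ge\sigma_*>0$ for all $k<M$, $\pi$-almost surely. Consider any exact sampler with finite work, gap $\gamma>0$ and effort measures $\nu_k$. There is a PTGS with an ancestral rule whose gap is at least $1/24$ and whose effort measures satisfy
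\[
 \nu_k^{\rm PTGS}\le\frac{16(1+\sigma_*^{-2})}{\gamma}\;\nu_k\qquad\text{for all }k .
\]
\end{cor}

\begin{proof}
Take $\tilde h=h$ and $\lambda_k=16(1+\sigma_*^{-2})r_k/\gamma$, replaced by $1$ on the null set where it vanishes. Since $1+\sigma_k^2\le(1+\sigma_*^{-2})\sigma_k^2$, relations \eqref{eq:Moments} and \eqref{eq:Necessary} imply \eqref{eq:Sufficient}. Apply Proposition~\ref{pr:Rule} and $r_k\pi_k\le\nu_k$.
\end{proof}

Because the comparison is between measures, it remains valid when the price of a call depends on the state. This is typical of piece-wise deterministic processes, where a call involves solving a differential equation.

\section{Variants and Extensions}\label{sec:Variants}

\subsection{Discrete time models}

If $M=m$ is constant, then $D^2\le mB$ by \eqref{eq:Moments}. Theorems~\ref{th:Main} and~\ref{th:Poisson} give the following criterion.

\begin{cor}\label{co:Criterion}
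For a discrete time model satisfying \eqref{eq:Atomless}, the following are equivalent: (i) $\Ex_\pi B<\infty$; (ii) some exact sampler has finite work and a positive gap; (iii) some PTGS with an ancestral rule has finite work and a positive gap.
\end{cor}

Condition (i) allows unbounded likelihoods. In Appendix~\ref{app:Unbounded} it holds, although the gap vanishes both for standard particle Gibbs and for the synchronised rule of \cite{CMN}.

The hypothesis of Corollary~\ref{co:Complete} needs neither compactness nor mixing. Consider a scalar Gaussian autoregression started from zero, with any coefficient and innovation variance $v_x$, observed in Gaussian noise of variance $v_y$. Each posterior transition is Gaussian with some variance $v\le v_xv_y/(v_x+v_y)$. A Gaussian integral gives
\[
 1+\sigma_k^2\ \ge\ \frac{v_x}{\sqrt{v(2v_x-v)}}\ \ge\ \frac{v_x+v_y}{\sqrt{v_y^2+2v_xv_y}}\ >\ 1 .
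\]
So for every horizon and every data set, a tuned perfectly parallel PTGS is optimal among exact samplers, up to a factor depending only on $v_x/v_y$.

\subsection{Continuous time models}

Both theorems apply directly to the skeleton of a piece-wise deterministic process. No synchronisation strips and no bound on the number of jumps are involved.

Under additional bounds, \eqref{eq:Lambda} can be replaced by a constant. Suppose that, for a guide of accuracy $\kappa$, we have $\trho_k\le c$ and $\Ex_j(M-j)_+\le\bar m$ for all $k,j$. Then $\lambda_k=2c\bar m$ satisfies \eqref{eq:Sufficient}. The rule \eqref{eq:Rule} has gap at least $1/(24\kappa)$ and work at most $2\kappa c\bar m^2$.

Hard constraints give a simple lower bound on $\sigma_k$. Suppose that each newly simulated piece of trajectory has likelihood zero with probability at least $p>0$, as may happen with noise-free partial observations. The Cauchy--Schwarz inequality gives $\sigma_k^2\ge p/(1-p)$, so Corollary~\ref{co:Complete} applies.

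\subsection{Auxiliary variables and static parameters}\label{sub:Aux}

Any $n$ steps of an exact sampler form an exact sampler with work $n\Work$. If all lag-$n$ autocorrelations are at most $1/2$, Theorem~\ref{th:Main}(a) gives $n\Work\ge\Gamma/72$. So non-reversibility does not circumvent the bound.

Next suppose that a chain carries auxiliary variables. Assume that, for all small perturbations, one simulator-based procedure draws them from their stationary conditional law given the path, with nominal work $\Work_0$. For particle independent Metropolis--Hastings and its Poisson version, this procedure is one run of the conditional filter. Drawing the auxiliary variables, making $n$ steps and discarding them is an exact sampler. The same decorrelation therefore requires $\Work_0+n\Work\ge\Gamma/72$. A perfect sampler valid for all small perturbations has $\gamma=1$, and needs at least $\Gamma/36$ calls on average.

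The gap is an infimum over all functions, so one may suspect that the slow functions are artificial. In fact bounded functions of the first state are slow when $D^2$ dominates $B$. This includes functions of a static parameter, if it is stored in $X_1$ and copied to later states.

\begin{prop}\label{pr:Static}
Assume \eqref{eq:Atomless}, and that $\sum_{1\le k<M}\sigma_k\ge d>0$ holds $\pi$-almost surely. For every exact sampler and every measurable $\varphi:\X\to[-1,1]$,
\[
 \Dir\big(\varphi(X_1)\big)\le4(\Work+\Ex_\pi B)/d^2 .
\]
\end{prop}

\begin{proof}
Assume that the right side is finite. Choose adapted $c_k\in[0,1]$, vanishing when $\sigma_k=0$, with $\sum_{1\le k<M}c_k\sigma_k=d$. This is done by stopping the sum when it reaches $d$. Fix $n$ and put $c_k'=c_k\Ind(k<n,\ b_k\le n\sigma_k)$. Define a score by $s_1=0$ and
\[
 s_{k+1}=\varphi(x_1)\,c'_k\,\frac{\rho_{k+1}-1}{d\,\sigma_k}\qquad(k\ge1),
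\]
read as zero if $c_k'=0$. Then $P_ks_{k+1}^2\le d^{-2}$, so $\Dir(S)\le2\Work/d^2$ by \eqref{eq:Budget} and \eqref{eq:Info}.

Under $\pi$, the compensator of $S$ is $\varphi_n=\varphi(X_1)\sum_{1\le k<M}c_k'\sigma_k/d$. Since $\Ex_ks_{k+1}^2\le b_k/d^2$, we have $\Ex_\pi(S-\varphi_n)^2\le\Ex_\pi B/d^2$. Always $\Dir(g)\le2\Ex_\pi g^2$, so
\[
 \Dir(\varphi_n)\le2\Dir(S)+2\Dir(S-\varphi_n)\le4(\Work+\Ex_\pi B)/d^2 .
\]
Finally, $\varphi_n\to\varphi(X_1)$ boundedly and $\pi$-almost surely.
\end{proof}

\appendix

\section{Illustrative Examples}

\subsection{Independent states}

Let $X_1,\dots,X_m$ be independent and uniform on $[-1,1]$, with $\ell_k=1+\sigma\operatorname{sign}(x_k)$ and $0\le\sigma\le1$. Then $\rho_k=\ell_k$ and
\[
 \Gamma=(1+\sigma)m+\sigma^2m^2 .
\]
Coordinate-wise rejection draws from $\pi$ with $(1+\sigma)m$ calls on average. For $\sigma>0$ and $m\ge2$, however, it ceases to be exact when the states are made slightly dependent. The second term is the cost of removing this defect. For $\sigma=m^{-1/2}$ we have $\Gamma\le3m$, whereas every PTGS costs at least $m^2/72$. So the hypothesis on $\sigma_k$ in Corollary~\ref{co:Complete} cannot be dropped.

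\subsection{An unbounded likelihood}\label{app:Unbounded}

Let $m=2$, let $X_1,X_2$ be independent and uniform on $(0,1)$, and put
\[
 \ell_1=1,\qquad \ell_2=x_1^{-1/2}\,\Ind(x_2\le x_1^{1/2}).
\]
Then $h_1=1$, $b_0=1$ and $b_1=x_1^{-1/2}$, so $\Ex_\pi B=3$. By Theorem~\ref{th:Poisson}, an ancestral rule has finite work and gap at least $1/24$.

The discrete time rule of \cite{CMN} creates a $\poi(\lambda_0)$ number of free particles in each generation. Each free terminal particle has mean likelihood one, while the input has likelihood $x_1^{-1/2}$. So the chain leaves $x$ with probability at most $\lambda_0x_1^{1/2}$. For $f=\Ind(x_1\le\eps)$ this gives $\Dir(f)\le\lambda_0\eps^{3/2}$, while $\Var_\pi f=\eps(1-\eps)$. Hence $\gamma=0$ for every $\lambda_0$. The same computation applies to standard particle Gibbs with any fixed number of particles.

\section{Proofs}\label{app:Proofs}

Fix a refining sequence $(\mathcal C_t)$ of finite Borel partitions of $\X$ which separates points. For every atomless probability measure $p$,
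\begin{equation}\label{eq:Cells}
 \max_{C\in\mathcal C_t}p(C)\to0\qquad(t\to\infty).
\end{equation}
Otherwise K\"onig's lemma would give nested cells whose intersection has positive mass, and this intersection contains at most one point.

\subsection{Proof of Proposition~\ref{pr:Info}}

Given a score, put $\zeta_0=S(X)$. If the $j$th call ends at a rooted point with line $x_{1:k}$, put $\zeta_j=s_k(x_{1:k})$. For other calls, and for $j>N$, put $\zeta_j=0$. We claim that for every bounded $f$, with $\Delta=f(X')-f(X)$,
\begin{equation}\label{eq:Identity}
 \Ex\Big[\Delta\sum_{j\ge0}\zeta_j\Big]=0 .
\end{equation}

Let us first see why this is enough. The $\zeta_j$ with $j\ge1$ are bounded martingale differences, and $\Ex N<\infty$. Hence
\[
 I:=\Ex\Big(\sum_{j\ge1}\zeta_j\Big)^2=\sum_k\int P_ks_{k+1}^2\,\dd\nu_k .
\]
Take $f=S$. By stationarity $\Ex[\Delta\zeta_0]=-\Dir(S)$. So \eqref{eq:Identity} gives
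\[
 \Dir(S)=\Ex\Big[\Delta\sum_{j\ge1}\zeta_j\Big]\le\sqrt{2\Dir(S)I},
\]
that is, $\Dir(S)\le2I$. The singular part of $\nu_k$ is carried by a $\pi_k$-null set. Setting $s_{k+1}=0$ whenever $x_{1:k}$ belongs to this set gives another score, and changes $S$ only on a $\pi$-null set. For the new score, $\Dir(S)\le2I$ is exactly \eqref{eq:Info}.

We now prove \eqref{eq:Identity}, assuming as we may that $|\Delta|\le1$.

\medskip\noindent\textit{Step 1: reduction to products.}
By linearity we may assume that only one term $s_n$ is nonzero. Any such term has the form $G(x_{1:n})-\int G(x_{1:n-1},y)P_{n-1}(x_{n-1},\dd y)$ with $G$ bounded. Since $\Ex N<\infty$, the functions $G$ for which \eqref{eq:Identity} holds form a vector space closed under bounded pointwise limits. By the monotone class theorem, it suffices to treat $G=\prod_{k\le n}g_k(x_k)$ with $|g_k|\le1/2$. Then
\[
 s_n(x_{1:n})=\bar g(x_{n-1},x_n)\prod_{k<n}g_k(x_k),\qquad \bar g(x,y)=g_n(y)-P_{n-1}g_n(x),\qquad|\bar g|\le1 .
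\]

\medskip\noindent\textit{Step 2: Markovian perturbations.}
Let $\eta<1$ be as in the definition of exactness, $a=\eta/3$ and $0<\delta\le a$. Take measurable functions $\eps_k:\X\to\{-1,1\}$ for $1\le k<n$, and $\eps_0=1$. Put
\[
 q_k(x,y)=\begin{cases}
 1+a\,\eps_{k-1}(x)\,\eps_k(y)\,g_k(y),&1\le k<n,\\
 1+\delta\,\eps_{n-1}(x)\,\bar g(x,y),&k=n,\\
 1,&k>n.
 \end{cases}
\]
Let $\bar q_k(x)=\int q_k(x,y)P_{k-1}(x,\dd y)$ and $Q_{k-1}=(q_k/\bar q_k)P_{k-1}$. The ratio $q_k/\bar q_k$ lies between $(1-a)/(1+a)$ and its inverse. So $Q$ is an $\eta$-perturbation, and $\Ex_Q\Delta=0$.

It follows that $|\Ex_Q[\Delta;N\le J]|\le\Pr_Q(N>J)$ for every $J$. Both sides depend only on the input, the seed and the first $J\wedge N$ answers. Under $Q$ these have density $(z/z_Q)R$ with respect to their nominal law. Here $R$ is the product of $q_k/\bar q_k$ over the edges of the input path and of those calls, $k$ being the level at which the edge ends. The constant $z/z_Q$ cancels, and
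\begin{equation}\label{eq:Trunc}
 \big|\Ex[\Delta R;N\le J]\big|\le\Ex[R;N>J].
\end{equation}

\medskip\noindent\textit{Step 3: hidden signs.}
Choose each $\eps_k$ constant on the cells of $\mathcal C_t$, with independent fair signs for all cells and levels. For fixed $x$ and $k<n$, the mean square of $\bar q_k(x)-1$ is at most $\sum_{C\in\mathcal C_t}P_{k-1}(x,C)^2$. This tends to zero by \eqref{eq:Cells}. Also $\bar q_n=1$. For a fixed run, $R$ involves finitely many points, and distinct points of the same level lie in distinct cells when $t$ is large. Moreover $R\le2^{n+J}$.

Average \eqref{eq:Trunc} over the signs and let $t\to\infty$. By dominated convergence, \eqref{eq:Trunc} remains true when $R$ is the product of the $q_k$ alone and the expectation includes independent fair signs attached to the points of levels $1,\dots,n-1$.

The factors with $k<n$ can now be absorbed in the law of the signs. Under a new measure $\tilde\Pr$, let the run have its nominal law, and assign signs to points in order of appearance as follows. The root has sign $1$. A point of level $1\le k<n$ which first appears as the argument of a call gets a fair sign. The end of an edge $(k-1,x)\to(k,y)$, with $k<n$, gets a sign with conditional mean $a\,\eps_{k-1}(x)g_k(y)$. The product of the factors with $k<n$ is precisely the density of this law relative to fair signs.

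If the $j$th call supplies an edge $(n-1,x)\to(n,y)$, put $\xi_j=\eps_{n-1}(x)\bar g(x,y)$. Otherwise put $\xi_j=0$. Define $\xi_0$ in the same way from the $n$th edge of the input path, if there is one. With $Y_J=\prod_{j=0}^J(1+\delta\xi_j)$, we have shown that
\begin{equation}\label{eq:Trunc2}
 \big|\tilde\Ex[\Delta Y_J;N\le J]\big|\le\tilde\Ex[Y_J;N>J]
\end{equation}
for all $J$ and $0<\delta\le a$. The measure $\tilde\Pr$ depends on neither $J$ nor $\delta$.

Given the run, the sign of a rooted point with line $x_{1:n-1}$ has mean $a^{n-1}\prod_{k<n}g_k(x_k)$. The sign of a point which is not rooted has mean zero, because its oldest ancestor has a fair sign. Therefore
\begin{equation}\label{eq:Project}
 \tilde\Ex[\xi_j\,|\,\text{run}]=a^{n-1}\zeta_j\qquad(j\ge0).
\end{equation}

\medskip\noindent\textit{Step 4: differentiation.}
We have no control over the work under perturbed kernels, so we let $J\to\infty$ and $\delta\to0$ together. Since $\Ex N<\infty$, we have $J\,\Pr(N>J)\to0$. We can thus choose $\delta=\delta_J>0$ so that
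\[
 J\delta^2\to0\qquad\text{and}\qquad\Pr(N>J)=o(\delta^2).
\]
Under $\tilde\Pr$, each answer has its nominal law given the past, including the signs assigned so far. Hence the $\xi_j$ with $j\ge1$ are martingale differences and $(Y_j)_{j\ge0}$ is a martingale. As $|\xi_j|\le1$,
\[
 \tilde\Ex(Y_J-1)^2\le\delta^2+4\big((1+\delta^2)^J-1\big)\to0 .
\]
Exactness at $Q=P$ gives $\tilde\Ex\Delta=0$. By \eqref{eq:Trunc2} and the Cauchy--Schwarz inequality,
\[
 \big|\tilde\Ex[\Delta(Y_J-1)]\big|\le2\,\tilde\Ex[Y_J;N>J]\le2\,\|Y_J\|_2\,\Pr(N>J)^{1/2}=o(\delta).
\]
On the other hand,
\[
 \frac{Y_J-1}{\delta}=\sum_{j=0}^J\xi_j+\sum_{j=1}^J\xi_j(Y_{j-1}-1).
\]
The first sum converges in $L^1$ to $\sum_{j\ge0}\xi_j$. The second is a martingale started at zero. Davis' inequality \cite{Dav} bounds the $L^1$ norm of such a martingale by a universal constant $C$ times the mean square root of its quadratic variation. Together with Doob's inequality, this gives the bound
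\[
 C\,\tilde\Ex\Big[\sqrt N\max_{j\le J}|Y_j-1|\Big]\le2C\sqrt{\Work}\,\|Y_J-1\|_2\to0 .
\]
We conclude that $\tilde\Ex[\Delta\sum_{j\ge0}\xi_j]=0$. Conditioning on the run and using \eqref{eq:Project} yields \eqref{eq:Identity}.\qed

\subsection{Proof of Proposition~\ref{pr:Necessary}}

Proposition~\ref{pr:Info} gives, for every score,
\begin{equation}\label{eq:Poincare}
 \gamma\Var_\pi S\le2\,\Ex_\pi\sum_{k<M}r_kP_ks_{k+1}^2 .
\end{equation}
The posterior law of $X_1$ is atomless, so there is $E\in\F_1$ with $\pi(E)=1/2$. If $s_1=0$, then $(s_k\Ind_E)$ and $(s_k\Ind_{E^c})$ are scores. By the Cauchy--Schwarz inequality, $\Var_\pi(S\Ind_E)\ge\frac12\Ex_\pi(S^2\Ind_E)$, and likewise for $E^c$. Adding the two instances of \eqref{eq:Poincare}, we obtain
\begin{equation}\label{eq:Hardy}
 \gamma\,\Ex_\pi S^2\le4\,\Ex_\pi\sum_{k<M}r_kP_ks_{k+1}^2\qquad\text{if }s_1=0 .
\end{equation}

\medskip\noindent\textit{The bound on $b_k$.}
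Fix a rational $c>0$ and a cell $C$ of one of the partitions. Let
\[
 G(x)=\{y\in C:\rho_{k+1}(x,y)>c\},\qquad p(x)=P_k(x,G(x)).
\]
For $k\ge1$ and measurable $A\subset\X^k$, consider the score whose only nonzero term is
\[
 s_{k+1}=\Ind_A(x_{1:k})\big(\Ind(x_{k+1}\in G(x_k))-p(x_k)\big).
\]
On $\{k<M\}$ it satisfies $\Ex_kS^2\ge\Ind_A\,c\,p(1-p)^2$ and $P_ks_{k+1}^2=\Ind_A\,p(1-p)$. Since $A$ is arbitrary, \eqref{eq:Hardy} shows that $\gamma c(1-p)\le4r_k$ almost surely on $\{k<M,\ p>0\}$. This holds simultaneously for the countably many pairs $(c,C)$. If $c<b_k$, then by \eqref{eq:Cells} there are cells for which $p$ is positive and arbitrarily small. Hence $\gamma b_k\le4r_k$.

For $k=0$ and $c<b_0$, choose a cell with $p>0$ and $\pi(X_1\in G)\le1/2$. The score $s_1=\Ind_G-p$ has $\Var_\pi S\ge cp/2$. Then \eqref{eq:Poincare} gives $\gamma c\le4r_0$, so $\gamma b_0\le4r_0$.

\medskip\noindent\textit{The Carleson condition.}
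Fix $1\le j<n$, and put
\[
 V=\Ex_j\sum_{j\le k<M\wedge n}\frac{\sigma_k^2}{r_k},\qquad A=\{V>4/\gamma\}\in\F_j .
\]
The variable $V$ is bounded, because $\sigma_k^2\le b_k\le4r_k/\gamma$. For $j\le k<n$ let $s_{k+1}=\Ind_A(\rho_{k+1}-1)/r_k$ where $\gamma b_k\le4r_k$, and zero elsewhere. These functions are bounded by $4/\gamma$ and form a score with $s_1=0$. By \eqref{eq:Moments}, $\Ex_jS=\Ind_AV$. The right side of \eqref{eq:Hardy} equals $4\Ex_\pi(\Ind_AV)$. Jensen's inequality gives $\gamma\Ex_\pi(\Ind_AV^2)\le4\Ex_\pi(\Ind_AV)$, which forces $\pi(A)=0$.

Letting $n\to\infty$ proves the second part of \eqref{eq:Necessary} for $j\ge1$, with $4/\gamma$ in place of $8/\gamma$. For $j=0$ we add the term $\sigma_0^2/r_0\le4/\gamma$.\qed

\subsection{Proof of Proposition~\ref{pr:Rule}}

The argument uses the spine decomposition of a size-biased tree, in the manner of \cite{LPP}. Along any line define
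\[
 u_0=U_0=1,\qquad u_{k+1}=U_k\,\frac{\trho_{k+1}}{\lambda_k},\qquad U_{k+1}=U_k+u_{k+1},\qquad v_k=\theta_ku_k .
\]
For a complete path write $U=U_M$. The rule \eqref{eq:Rule} is equivalent to the first of the following relations, and the other two follow at once:
\begin{equation}\label{eq:Relations}
 \mu_k=\frac{\lambda_ku_k}{U_k},\qquad \mu_kv_{k+1}=v_k\rho_{k+1},\qquad u_k\le v_k\le\kappa u_k .
\end{equation}
By the second relation, $v_M$ is a constant multiple of the selection weight $L/\prod_{k<M}\mu_k$.

The \textit{free subtree} of a node consists of the node, its free children and all their descendants. Take a node with line $x_{1:k}$. Iterating the second relation in \eqref{eq:Relations}, we find that for $n\ge k$ and measurable $F\ge0$,
\begin{equation}\label{eq:ManyToOne}
 \Ex\sum_{y}v_n(y)F(y)=v_k\,\Ex_\pi\big[F(X_{1:n});M\ge n\,\big|\,X_{1:k}=x_{1:k}\big],
\end{equation}
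where $y$ runs over the lines of the level-$n$ nodes of the free subtree. In particular, the sum of $v$ over its terminal nodes has mean $v_k$.

\medskip\noindent\textit{Effort.}
The tree is the disjoint union of the free subtrees of the nodes of the input path. A non-terminal node of level $n$ makes on average $\mu_n\le v_n\lambda_n/U_n$ calls. Apply \eqref{eq:ManyToOne} and average over $X\sim\pi$:
\[
 \nu_n(A)\le\Ex_\pi\Big[\frac{\lambda_n}{U_n}\sum_{k\le n}v_k;\ M>n,\ X_{1:n}\in A\Big]\le\kappa\int_A\lambda_n\,\dd\pi_n .
\]
All calls are rooted. So the work is finite, and the tree is almost surely finite.

\medskip\noindent\textit{The Dirichlet form.}
Fix the input $x$ and $k<M(x)$. Apply the Mecke formula successively along the line of a terminal node in the free subtree of $x_{1:k}$, and use \eqref{eq:Relations}. The probability that the selected node belongs to this subtree and has line in $\dd y$ is
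\[
 v_k\,\pi(\dd y\,|\,x_{1:k})\;\Ex(1/Z).
\]
Here $Z$ is the sum of $v$ over the terminal nodes of a tree with two forced lines $x$ and $y$, which separate after level $k$. Every forced node carries its own free subtree. So $\Ex Z$ is the sum of $v$ over the forced nodes, and
\[
 \Ex Z\le\kappa\big(U(x)+U(y)-U_k\big)\le\kappa\,\frac{U(x)U(y)}{U_k}.
\]
The last step uses $(U(x)-U_k)(U(y)-U_k)\ge0$.

Let $f$ be bounded and put $f_k=\Ex_k(f/U)/\Ex_k(1/U)$. Then $f_0$ is a constant and $f_M=f$. For $x,y$ drawn independently from $\pi(\cdot|\F_k)$, the conditional mean of $\frac12(f(x)-f(y))^2/(U(x)U(y))$ equals $\Ex_k(1/U)\,\Ex_k[(f-f_k)^2/U]$. Since $\Ex(1/Z)\ge1/\Ex Z$ and $v_k\ge u_k$,
\[
 \kappa\,\Dir(f)\ge\Ex_\pi\sum_{k<M}u_k\,\Ex_k\Big(\frac{U_k}{U}\Big)\,\Ex_k\frac{(f-f_k)^2}{U}.
\]
Now $\log(U/U_k)\le\sum_{k\le j<M}\trho_{j+1}/\lambda_j$. So \eqref{eq:Sufficient} and Jensen's inequality give
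\begin{equation}\label{eq:Ratio}
 \Ex_k(U_k/U)\ge c_0:=e^{-1/2}\qquad\text{on }\{k\le M\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:Form}
 \kappa\,\Dir(f)\ge c_0\,\Ex_\pi\Big[\frac1U\sum_{k=0}^{M}u_k(f-f_k)^2\Big].
\end{equation}

\medskip\noindent\textit{Comparison with the variance.}
Introduce the running means $\bar f_k=U_k^{-1}\sum_{j\le k}u_jf_j$. For $1\le k\le M$ put $\alpha_k=u_k/U_k$ and $d_k=f_k-\bar f_{k-1}$, and let both vanish for other $k$. These sequences are adapted. The updating formulae for a weighted mean and variance read
\begin{equation}\label{eq:Update}
\begin{split}
 \bar f_M-f_0&=\sum_{k=1}^M\alpha_kd_k,\\
 \sum_{k=0}^Mu_k(f-f_k)^2&=U(f-\bar f_M)^2+\sum_{k=1}^MU_{k-1}\alpha_kd_k^2 .
\end{split}
\end{equation}
Let $A_1=\Ex_\pi(f-\bar f_M)^2$ and $A_2=\Ex_\pi\sum_k\alpha_kd_k^2$. The first part of \eqref{eq:Sufficient} implies $U_{k-1}\ge U_k/2$. So \eqref{eq:Ratio}, \eqref{eq:Form} and \eqref{eq:Update} yield
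\[
 \kappa\,\Dir(f)\ge c_0\Big(A_1+\frac{c_0}{2}A_2\Big).
\]
Furthermore $\alpha_j\le1/2$ and $\alpha_{k+1}\le\trho_{k+1}/\lambda_k$. By \eqref{eq:Sufficient}, $\Ex_j\sum_{k\ge j}\alpha_k\le1$. Lemma~\ref{le:Carleson}, with $a_k=\alpha_k$ and $e_k=\alpha_kd_k^2$, gives $\Ex_\pi(\bar f_M-f_0)^2\le4A_2$. Hence
\[
 \Var_\pi f\le\big(\sqrt{A_1}+2\sqrt{A_2}\big)^2\le\Big(1+\frac8{c_0}\Big)\Big(A_1+\frac{c_0}{2}A_2\Big)\le\frac{c_0+8}{c_0^2}\,\kappa\,\Dir(f).
\]
Since $(c_0+8)/c_0^2=\sqrt e+8e<24$, the proof is complete.\qed

\end{document}
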